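# A Short Proof of Constraint Satisfaction and Quadratic Stability for a Stochastic MPC Law with a Discounted Chance Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the Model Predictive Control (MPC) law of Yan, Goulart and Cannon for linear systems with i.i.d., zero-mean disturbances of finite covariance. The law uses a fixed stabilising gain and terminal weights given by Lyapunov equations. Their main theorem states that, if the first optimisation is feasible, the closed loop meets a prescribed bound on the discounted sum of violation probabilities. We give a simpler proof by treating the realised past and the predicted future as one vector. Each disturbance adds to this vector a term that is orthogonal to it in expectation, and re-optimisation cannot lengthen it. One seminorm gives the chance constraint, and a second gives the bound on the upper limit of the average expected cost.**

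## I. INTRODUCTION

When disturbances are unbounded, the state can reach points at which an MPC problem with fixed constraints has no solution. Yan, Goulart and Cannon [1] resolve this difficulty for a discounted chance constraint. At each step they reset the constraint threshold $\varepsilon_k$ to the value attained by a shifted and corrected copy of the previous solution. Their main result [1, Theorem 6] is that the original constraint survives these resets. They also prove a quadratic stability condition [1, Theorem 2].

The proofs of constraint satisfaction known to us study the random sequence of thresholds. In [1], a telescoping identity for predicted covariances yields

$$\gamma\,\mathbb E_k[\varepsilon_{k+1}]\le \varepsilon_k-\|Cx_k\|^2/t^2, \tag{1}$$

which is then weighted and summed. The extension [2] evaluates the covariance terms in closed form and again analyses the thresholds. The shortest argument we know is that of [3, Theorem 5], given for an output feedback problem. It expresses the constraint as an expectation over random predicted trajectories and identifies the distributions of two successive predictions. From this it deduces the analogue of (1), which it sums. That argument also covers a discounted cost. It does not apply directly to the undiscounted cost of [1], whose expectation is in general infinite. Related updates, which condition the previous policy on new information, appear in [4], [5].

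This paper proves both theorems of [1], for the same controller and without further assumptions, by one argument. We prefix the nominal prediction with the trajectory already travelled. The resulting sequences $z_k$ obey

$$|z_{k+1}|\le |z_k+h_k|$$

for every disturbance realisation, where $h_k$ is the response to the $k$th disturbance and $|\cdot|$ is a suitable seminorm. Squaring and taking expectations finishes the proof. We need no recurrence for the thresholds, no covariance cancellation and no comparison of distributions. The separate cost decrease calculation for stability also disappears.

The controller, the candidate solution and the geometric series in Lemma 1 are from [1], and everything we use is proved below. Comparing a past joined to a planned future before and after re-optimisation is the idea of policy improvement, and concatenated policies are used in [5]. Bounding a squared norm step by step by disposing of a cross term is also classical, for example in Blackwell's approachability theorem [6]. Our contribution is the reduction of the analysis in [1] to that calculation.

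Section II recalls the control problem. Section III proves recursive feasibility together with the inequality above. Section IV states the algorithm and deduces stability, and Section V proves the main theorem. Section VI gives an example in which both bounds are attained, and Section VII concludes.

*Notation*: We write $\|x\|_Q^2=x^TQx$ and $\|x\|=\|x\|_I$. The symbols $\mathbb E_k$ and $\mathbb P_k$ indicate conditioning on $\omega_0,\dots,\omega_{k-1}$. A subscript $i|k$ marks a prediction for time $k+i$ made at time $k$.

## II. PROBLEM DESCRIPTION

The plant is

$$x_{k+1}=Ax_k+Bu_k+\omega_k, \tag{2}$$

with measured state and given $x_0$. The disturbances are i.i.d., with $\mathbb E[\omega_k]=0$ and $\mathbb E[\omega_k\omega_k^T]=W$. For given $C$, $t>0$, $e>0$ and $\gamma\in(0,1)$, the requirement is

$$\sum_{k=0}^\infty\gamma^k\,\mathbb P(\|Cx_k\|\ge t)\le e. \tag{3}$$

Performance is measured by the stage cost

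$$\ell(x,u)=\|x-x^r\|_Q^2+\|u-u^r\|_R^2,$$

where $Q\succcurlyeq0$, $R\succ0$ and $x^r=Ax^r+Bu^r$. A horizon $N\ge1$ and a gain $K$ are fixed.

**Assumption 1.** The spectral radius of $\Phi:=A+BK$ is less than one.

These hypotheses hold throughout. The further conditions in [1] (controllability, observability and $\|Cx^r\|<t$) will not be needed.

### A. The online optimisation

The decision variables at time $k$ are $m_{0|k},\dots,m_{N-1|k}$. They determine a nominal prediction through $\bar x_{0|k}=x_k$ and

$$\begin{aligned}
\bar x_{i+1|k}&=A\bar x_{i|k}+Bm_{i|k}, && i\ge0,\\
m_{i|k}&=u^r+K(\bar x_{i|k}-x^r), && i\ge N.
\end{aligned} \tag{4}$$

Put $\hat X_i=\sum_{j=0}^{i-1}\Phi^jW(\Phi^j)^T$. Let $P$, $\widetilde P$ and $\widetilde S$ be the solutions, unique by Assumption 1, of

$$\begin{aligned}
P&=\Phi^TP\Phi+Q+K^TRK,\\
\widetilde P&=\gamma\Phi^T\widetilde P\Phi+C^TC,\\
\widetilde S&=\gamma\Phi\widetilde S\Phi^T+\tfrac{\gamma^{N+1}}{1-\gamma}W+\gamma^N\hat X_N.
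\end{aligned} \tag{5}$$

The cost and constraint functions of [1] are

$$J=\sum_{i=0}^{N-1}\ell(\bar x_{i|k},m_{i|k})+\|\bar x_{N|k}-x^r\|_P^2, \tag{6}$$

$$G\big(\{\bar x_{i|k}\}_{i=0}^N\big)=\sum_{i=0}^{N-1}\gamma^i\,\frac{\operatorname{tr}(C^TC\hat X_i)+\|C\bar x_{i|k}\|^2}{t^2}+f(\bar x_{N|k}), \tag{7}$$

with the terminal term given by

$$t^2f(x^r+d)=\operatorname{tr}(C^TC\widetilde S)+\gamma^N\Big[\|d\|_{\widetilde P}^2+2(Cx^r)^TC(I-\gamma\Phi)^{-1}d+\frac{\|Cx^r\|^2}{1-\gamma}\Big]. \tag{8}$$

After the slack variables of [1] are eliminated, the problem at time $k$ reads

$$\text{minimise } J\quad\text{subject to (4) and } G\le\varepsilon_k. \tag{9}$$

Optimal quantities carry a star, and the applied input is $u_k=m^*_{0|k}$.

Since $J$ is strongly convex and $G$ is convex in the decision variables, a feasible problem has exactly one minimiser. It is measurable in $(x_k,\varepsilon_k)$, being the limit as $n\to\infty$ of the minimisers of $J+n\max\{G-\varepsilon_k,0\}$, which are continuous in $(x_k,\varepsilon_k)$.

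### B. Infinite horizon form

The terminal terms abbreviate geometric series, as in [1, Lemma 4].

**Lemma 1.** Every prediction (4) satisfies

$$J=\sum_{i=0}^\infty\ell(\bar x_{i|k},m_{i|k}),\qquad G=\frac1{t^2}\sum_{i=0}^\infty\gamma^i\|C\bar x_{i|k}\|^2+\sigma, \tag{10}$$

where $\sigma:=t^{-2}\sum_{i=0}^\infty\gamma^i\operatorname{tr}(C^TC\hat X_i)$.

*Proof:* All the series converge by Assumption 1. With $d=\bar x_{N|k}-x^r$ we have $\bar x_{N+i|k}=x^r+\Phi^id$ and $m_{N+i|k}=u^r+K\Phi^id$. Substitute these in (10), expand $\|Cx^r+C\Phi^id\|^2$, and use

$$P=\sum_{i\ge0}(\Phi^i)^T(Q+K^TRK)\Phi^i,\qquad \widetilde P=\sum_{i\ge0}\gamma^i(C\Phi^i)^TC\Phi^i,\qquad (I-\gamma\Phi)^{-1}=\sum_{i\ge0}\gamma^i\Phi^i.$$

This gives the terminal cost in (6) and the bracketed terms in (8). For the trace term, multiply $\hat X_{i+1}=\Phi\hat X_i\Phi^T+W$ by $\gamma^{i+1}$ and sum over $i\ge N$. The result says that $\sum_{i\ge N}\gamma^i\hat X_i$ solves the last equation in (5), so it equals $\widetilde S$. ∎

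## III. RECURSIVE FEASIBILITY

Once $x_{k+1}$ is measured, $\omega_k$ is known from (2). The threshold update of [1] is

$$\varepsilon_{k+1}:=G\big(\{\bar x^*_{i+1|k}+\Phi^i\omega_k\}_{i=0}^N\big). \tag{11}$$

To interpret it, we index predictions by absolute time and retain the past. Call a sequence $z=\{(\xi_j,v_j)\}_{j=0}^\infty$ of state and input pairs a *plan at time $k$* if

- (a) $(\xi_j,v_j)=(x_j,u_j)$ for $j<k$, and $\xi_k=x_k$;
- (b) $\xi_{j+1}=A\xi_j+Bv_j$ for $j\ge k$;
- (c) $v_j-u^r=K(\xi_j-x^r)$ for $j\ge k+N$.

A plan is thus the realised past followed by a prediction (4). Let $z_k$ be the plan that solves (9), and let $z^r$ be the constant sequence $(x^r,u^r)$. Let $h_k$ be the response to $\omega_k$ under the gain $K$. Its $j$th entry is zero for $j\le k$, and is

$$\big(\Phi^{j-k-1}\omega_k,\;K\Phi^{j-k-1}\omega_k\big)\quad\text{for } j>k.$$

We measure sequences with the two seminorms

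$$|z|_G^2=\frac1{t^2}\sum_{j=0}^\infty\gamma^j\|C\xi_j\|^2,\qquad |z|_J^2=\sum_{j=0}^\infty\big(\|\xi_j\|_Q^2+\|v_j\|_R^2\big).$$

Both are finite on $h_k$. By Lemma 1, every plan $z$ at time $k$ satisfies

$$|z|_G^2=\frac1{t^2}\sum_{j<k}\gamma^j\|Cx_j\|^2+\gamma^k(G-\sigma),\qquad |z-z^r|_J^2=\sum_{j<k}\ell(x_j,u_j)+J. \tag{12}$$

Plans at the same time share their past, so these two quantities order them exactly as $G$ and $J$ do.

**Lemma 2.** Suppose that (9) is feasible at time $k$ and that $\varepsilon_{k+1}$ is given by (11). Then, for every value of $\omega_k$, problem (9) is feasible at time $k+1$, and

$$|z_{k+1}|_G\le|z_k+h_k|_G,\qquad |z_{k+1}-z^r|_J\le|z_k-z^r+h_k|_J. \tag{13}$$

*Proof:* The sequence $z_k+h_k$ is a plan at time $k+1$. Indeed, its entries for $j\le k$ are $(x_j,u_j)$ and its next state is $Ax_k+Bu_k+\omega_k=x_{k+1}$, which gives (a). Properties (b) and (c) are inherited from $z_k$, because $h_k$ satisfies $\xi_{j+1}=A\xi_j+Bv_j$ and $v_j=K\xi_j$ for $j>k$.

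By (11) this plan has $G=\varepsilon_{k+1}$, so it is feasible. The plan $z_{k+1}$ has no larger $G$, by feasibility, and no larger $J$, by optimality. Now apply (12). ∎

So far nothing is probabilistic. Suppose now that a sequence $y$ is determined by $\omega_0,\dots,\omega_{k-1}$, and that $|y|<\infty$ for one of the two seminorms. Then, for that seminorm,

$$\mathbb E|y+h_k|^2=\mathbb E|y|^2+\mathbb E|h_k|^2. \tag{14}$$

To see this, expand the square and apply $\mathbb E_k$. The cross term is linear in $\omega_k$, so it has conditional mean zero. The remaining terms are non-negative, and taking their expectations gives (14).

## IV. SMPC ALGORITHM AND STABILITY

The stochastic MPC (SMPC) law of [1] can now be stated in full.

**Algorithm 1** ([1]). Given $\varepsilon_0$, repeat for $k=0,1,\dots$:

1. Solve (9) at the current state $x_k$.
2. Apply $u_k=m^*_{0|k}$.
3. Measure $x_{k+1}$ and set $\varepsilon_{k+1}$ by (11).

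**Theorem 3** ([1, Theorem 2]). Let Assumption 1 and (5) hold, and let (9) be feasible at $k=0$, with optimal value $J_0^*$. Then Algorithm 1 is feasible at all times, and for every $T\ge0$

$$\sum_{k=0}^{T}\mathbb E[\ell(x_k,u_k)]\le J_0^*+T\operatorname{tr}(WP). \tag{15}$$

In particular,

$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E[\ell(x_k,u_k)]\le\operatorname{tr}(WP).$$

*Proof:* Feasibility follows from Lemma 2. The series for $P$ gives $\mathbb E|h_k|_J^2=\mathbb E\|\omega_k\|_P^2=\operatorname{tr}(WP)$. The plan $z_T$ contains the closed loop trajectory up to time $T$. Applying (13) and (14) for $k=T-1,\dots,0$ therefore yields

$$\sum_{k=0}^T\mathbb E[\ell(x_k,u_k)]\le\mathbb E|z_T-z^r|_J^2\le|z_0-z^r|_J^2+T\operatorname{tr}(WP),$$

and $|z_0-z^r|_J^2=J_0^*$ by (12). ∎

The asymptotic bound is written with a limit in [1]. The proof there, like ours, bounds the upper limit and does not address whether the limit exists.

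## V. THE GROWTH OF THE SEQUENCE $\{z_k\}$ AND CONSTRAINT SATISFACTION

The main theorem follows from the same steps in the other seminorm. The constant $\sigma$, which the first optimisation holds in reserve, pays exactly for all later disturbances.

**Theorem 4** ([1, Theorem 6]). Let Assumption 1 and (5) hold, and let (9) be feasible at $k=0$ with $\varepsilon_0=e$. Then the closed loop under Algorithm 1 satisfies (3). More generally, for every $k\ge0$, almost surely

$$\sum_{i=0}^\infty\gamma^i\,\mathbb P_k(\|Cx_{k+i}\|\ge t)\le\frac1{t^2}\sum_{i=0}^\infty\gamma^i\,\mathbb E_k\|Cx_{k+i}\|^2\le\varepsilon_k. \tag{16}$$

*Proof:* By the definitions of $h_k$, $\hat X_j$ and $\sigma$,

$$\sum_{k=0}^\infty\mathbb E|h_k|_G^2=\frac1{t^2}\sum_{j=0}^\infty\gamma^j\sum_{k<j}\mathbb E\|C\Phi^{j-k-1}\omega_k\|^2=\sigma.$$

The plan $z_T$ exists by Lemma 2 and contains $x_0,\dots,x_T$. Hence (13) and (14) give

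$$\frac1{t^2}\sum_{j=0}^T\gamma^j\,\mathbb E\|Cx_j\|^2\;\le\;\mathbb E|z_T|_G^2\;\le\;|z_0|_G^2+\sum_{k<T}\mathbb E|h_k|_G^2\;\le\;|z_0|_G^2+\sigma\;\le\;\varepsilon_0.$$

By (12), the last inequality is the constraint in (9) at time zero. Letting $T\to\infty$ and using Markov's inequality, $\mathbb P(\|Cx_j\|\ge t)\le\mathbb E\|Cx_j\|^2/t^2$, proves (16) for $k=0$ and hence (3).

The rules of Algorithm 1 do not depend on time. Conditionally on the past, the closed loop from time $k$ onwards is a run of the algorithm from the feasible pair $(x_k,\varepsilon_k)$, with the same disturbance law. This gives (16) for every $k$. ∎

Two further facts can be read from the proof. First, (14) needs only $\mathbb E_k[\omega_k]=0$, and upper bounds on $\mathbb E|h_k|^2$ suffice. Thus (3) and (15) remain true if the i.i.d. assumption is replaced by $\mathbb E_k[\omega_k]=0$ and $\mathbb E[\omega_k\omega_k^T]\preccurlyeq W$.

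Second, (13) holds for every realisation, so the triangle inequality can be used in place of (14). We have $t^2|h_k|_G^2=\gamma^{k+1}\|\omega_k\|_{\widetilde P}^2$ and $|z_0|_G^2\le e-\sigma$. Given initial feasibility, every disturbance sequence therefore satisfies

$$\Big(\sum_{k=0}^\infty\gamma^k\|Cx_k\|^2\Big)^{1/2}\le t\sqrt{e-\sigma}+\sum_{k=0}^\infty\gamma^{(k+1)/2}\|\omega_k\|_{\widetilde P}.$$

## VI. NUMERICAL EXAMPLE

The following scalar example can be solved exactly, and shows that neither bound can be lowered in general. Take

$$A=2,\quad B=C=Q=R=t=N=1,\quad K=-2,\quad \gamma=e=0.9,\quad x_0=x^r=u^r=0.$$

Let $\omega_k$ take each of the values $\pm1$ with probability $0.05$, and be zero otherwise. Then $\Phi=0$, $W=0.1$, $P=5$ and $\sigma=0.9$. Equations (7) and (11), with $\varepsilon_0=e$, give

$$G=x_k^2+0.9\,(2x_k+m_{0|k})^2+0.9,\qquad \varepsilon_k=x_k^2+0.9.$$

The only feasible input is $u_k=-2x_k$, so $x_k=\omega_{k-1}$ for $k\ge1$.

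Each violation probability with $k\ge1$ equals $0.1$, and their discounted sum is $0.9=e$. Each expected stage cost with $k\ge1$ equals $0.5=\operatorname{tr}(WP)$, while $J_0^*=0$. Both (3) and (15) hold with equality.

## VII. CONCLUSIONS

In the controller of [1], the threshold update ensures that the new plan is no longer than the old plan plus the latest disturbance response. Optimality ensures the same in a second seminorm, measured from the reference. Given initial feasibility, the discounted chance constraint and the average cost bound both follow by expanding a square whose cross term has zero mean.
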